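# Every Local Minimizer Clusters Correctly: PRO-DSC with a Linear Head on Intersecting Subspaces of Separated Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep subspace clustering trains an encoder together with a self-expressive matrix, with the aim of turning clusters into orthogonal subspaces. Meng et al. (2025) showed that the log-determinant term of their PRO-DSC objective prevents collapse. Their orthogonality result assumes a coherence condition, and they left the correctness of the clustering open. We prove coherence and correctness at **every local minimizer**, for a normalized linear head on frozen features.

We assume that the features are in general position on a union of subspaces, with at least three points per dimension. The subspaces are either independent, or they intersect and have sufficiently different numbers of points per dimension. The head is at least as wide as the feature rank, the self-expressive weight is below an explicit bound, and the weight decay is small in terms of the data. The angles between the subspaces are unrestricted.

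At every local minimizer, different clusters are then orthogonal up to a power of the weight decay, and thresholding the Gram matrix recovers them exactly. With an $\ell_1$ term, the coefficients are exactly subspace-preserving. For strongly convex semialgebraic regularizers, gradient descent reaches a solution with these properties from every full-rank initialization. With polynomial features of high degree, the results apply to large samples from intersecting algebraic manifolds, for almost all mixing proportions.

## 1 Introduction

Subspace clustering asks for the partition of unlabeled points that lie on a union of subspaces (UoS). The self-expressive model writes each point as a combination of the others. Its coefficient matrix $C$ is *subspace-preserving* if $c_{il}=0$ whenever points $i$ and $l$ belong to different clusters. For dependent subspaces, the standard guarantees compare the angles between subspaces with the spread of the points inside them (Soltanolkotabi & Candès, 2012; Elhamifar & Vidal, 2013).

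Deep subspace clustering tries to escape such conditions by learning the representation $Z$ along with $C$ (Ji et al., 2017). Haeffele et al. (2021) showed that the usual objectives favor degenerate representations. In response, Meng et al. (2025) proposed PRO-DSC, which adds the term $-\frac12\log\det(I+\alpha Z^\top Z)$. They proved a noncollapse theorem and observed that training makes the clusters orthogonal. They also left two questions.

First, their block-diagonality theorem assumes a *compatibly structured coherence* (CSC) condition on the learned solution. When does it hold? Second, when is the learned solution subspace-preserving for the true clusters?

Their analysis treats $Z$ as a free variable, so it cannot see the true clusters. Once $Z$ is tied to the data through an encoder, the problem is nonconvex in the weights. A useful answer must therefore cover the solutions that local search can find. In this paper we give such an answer for a linear head on a frozen backbone.

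**Contributions.** Our results assume features in general position, a wide head, a bounded self-expressive weight and small weight decay.

1. Under a condition on dimensions and cluster sizes alone, every local minimizer is noncollapsed, satisfies CSC up to a vanishing error, and identifies the true clusters (Theorem 1).
2. For two clusters and the least-squares regularizer, this condition is necessary for orthogonality, apart from a boundary case (Theorem 2).
3. Polynomial features of high degree satisfy the condition for large samples from algebraic manifolds, which may cross or be tangent. This holds for almost all mixing proportions, and for all proportions after a label-free random thinning (Theorem 3).
4. For strongly convex semialgebraic regularizers, gradient descent attains the guarantee from every full-rank initialization (Theorem 4).

To our knowledge, this is the first correctness guarantee that covers all local minimizers of a jointly trained self-expressive model.

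## 2 Deep Subspace Clustering: Landscape, Justification, and Implementation

We first describe the model, then characterize its local minimizers, and finally treat training. All proofs are in Appendix A.

### 2.1 Prerequisite

Let $X=[x_1,\dots,x_N]\in\mathbb R^{p\times N}$ be the frozen features, with $\|x_i\|\le1$ and $\operatorname{rank}X=n$. The head is $W\in\mathbb R^{d\times p}$ with $d\ge n$. Set

$$z(x)=\frac{Wx}{\sqrt{1+\|Wx\|^2}},\qquad z_i=z(x_i),\qquad G=Z^\top Z,\qquad M=(I-C)(I-C)^\top .$$

The PRO-DSC objective with weight decay $\tau>0$ is

$$\mathcal L(W,C)=-\tfrac12\log\det(I+\alpha G)+\tfrac\gamma2\|Z-ZC\|_F^2+\beta\,r(C)+\tfrac\tau2\|W\|_F^2. \tag{1}$$

Normalizing by $\sqrt{\epsilon_0+\|Wx\|^2}$ with weight decay $\tau_0$ gives the same problem with $\tau=\epsilon_0\tau_0$. Thus $\tau\to0$ is also the limit of exact normalization.

We call $(W,C)$ a *local minimizer* if $C$ minimizes $\mathcal L(W,\cdot)$ and $W$ locally minimizes $\mathcal L(\cdot,C)$. This covers all local minimizers of $\min_C\mathcal L$ and, when $r$ is convex, all joint local minimizers.

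**Regularizers.** We allow two regimes.

* **(R1)** $r(C)=\frac12\|C\|_F^2$, with $0<\beta\le\frac14$ and $0<\gamma\le\frac12\alpha\sqrt\beta$.
* **(R2)** $\beta r(C)=\gamma\big(r_0(C)+\nu_1\|C\|_1+\frac{\nu_2}2\|C\|_F^2\big)$, with $\nu_1,\nu_2\ge0$ not both zero and $0<\gamma\le\gamma_0$. The function $r_0$ is lower semicontinuous with values in $[0,\infty]$, and $r_0(0)=0$. It does not increase when all entries joining an index set to its complement are set to zero.

The number $\gamma_0$ is given in Lemma 1 and depends only on $N,\alpha,\nu_1,\nu_2$. Admissible choices of $r_0$ include the constraint $\operatorname{diag}(C)=0$, the nuclear norm, the block-diagonal regularizer of Lu et al. (2018) used in PRO-DSC, and their sums.

**Data.** The indices form clusters $\mathcal X_1,\dots,\mathcal X_k$. Cluster $j$ has $N_j$ points in a subspace $S_j$ of dimension $h_j\ge1$. Define

$$e_j=n-\dim\sum_{l\ne j}S_l,\qquad I_j=\Big[\frac{e_j}{N_j},\ \frac{h_j}{N_j}\Big].$$

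Here $e_j$ counts the dimensions that only cluster $j$ contributes. The interval $I_j$ is the range of its dimensions per point, depending on how the shared dimensions are assigned.

* **(A1) General position.** Each $N_j\ge3h_j$. If $i\in\mathcal X_j$ and $x_i$ lies in the span of some other data points, then that span contains $S_j$.
* **(A2) Separated densities.** For each $j$, either $e_j=h_j$, or $I_j$ is disjoint from every other $I_l$.

The second part of (A1) holds almost surely for independent samples whose laws give zero mass to proper subspaces of $S_j$. Condition (A2) always holds for independent subspaces.

A *basis* is a set $B$ of $n$ indices for which $X_B$ has rank $n$. Let $\kappa\ge1$ be any number with $\sigma_{\min}(X_B)\ge1/\kappa$ for all bases. We write $G^*$ and $C^*$ for $G$ and $C$ with all entries between different **true** clusters set to zero.

### 2.2 The Landscape of PRO-DSC

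**Theorem 1 (Correct Local Minimizers).** *Assume (A1), (A2), $d\ge n$, and either (R1) or (R2). There is $K\ge1$, independent of $\tau$, such that if*

$$\varepsilon:=K\tau^{1/(6k+2)}\le\frac1{3K},$$

*then every local minimizer of (1) has the following properties.*

*a) **Noncollapse.** $\operatorname{rank}Z=n$, the nonzero eigenvalues of $G$ are at least $2$, and $\|z_i\|^2\ge1-\varepsilon$ for all $i$.*

*b) **Structure.** The quantities $\|G-G^*\|_F$, $\|C-C^*\|_F$ and $|\langle M,G-G^*\rangle|$ are at most $\varepsilon$. In (R2) with $\nu_1>0$, we have $C=C^*$ exactly.*

*c) **Exact recovery.** The connected components of the graph $\{(i,l):|G_{il}|\ge1/K\}$ are the true clusters. In (R1), the same holds with $C$ in place of $G$.*

*d) **Unseen data.** Let $x\in S_j$ with $\|x\|\le1$. Suppose that $x$ is at distance at least $1/\kappa$ from every hyperplane of $\operatorname{range}X$ that is spanned by data points and does not contain $S_j$. Then every $i$ maximizing $|\langle z(x),z_i\rangle|$ lies in $\mathcal X_j$.*

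*The constant $K$ is polynomial in $N$, $\kappa$, the hyper-parameters and their reciprocals. The hyper-parameters here are $\alpha,\beta,\gamma$ in (R1), and the nonzero numbers among $\alpha,\nu_1,\nu_2$ in (R2).*

The quantity $\langle M,G-G^*\rangle$ is the one that the CSC condition requires to vanish. Part b) therefore answers both questions of Meng et al. in this model.

**Remark 1.** The mechanism is as follows. Stretching the eigendirections of $ZZ^\top$ below a spectral gap improves the loss, unless the data already split almost orthogonally along that gap. General position prevents such a split from passing through a cluster, except by isolating single points. Isolated points are incompatible with stationarity. Finally, (A2) forces spectral gaps between clusters that share dimensions. The separation thus comes from the log-determinant and the normalization, and in both regimes the self-expressive term is too weak to obstruct it.

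**Remark 2.** The conclusion $C=C^*$ is not vacuous. By a), each row of $G$ has an off-diagonal entry larger than $1/(2\sqrt N)$ in absolute value. For the zero-diagonal lasso or elastic net with $\nu_1\le1/(2\sqrt N)$, no column of $C$ is therefore zero.

The density condition belongs to the objective itself.

**Theorem 2 (Necessity).** *Let $k=2$ and $d\ge n$, and assume (A1) and (R1). Suppose that $e_1/N_1<h_2/N_2$ and $e_2/N_2<h_1/N_1$. Then there is $c_0>0$ such that, for all small $\tau$, every global minimizer has $\|G-G^*\|_F\ge c_0$.*

For two clusters in (R1), Theorems 1 and 2 leave undecided only the case of dependent subspaces whose intervals touch at an endpoint.

We now pass to nonlinear data. Let $V_1,\dots,V_k\subset\mathbb R^D$ be real algebraic sets, none contained in another. Let $\mu_j$ be a compactly supported probability measure on $V_j$. Assume that every polynomial not vanishing on all of $V_j$ has a $\mu_j$-null zero set. For example, $\mu_j$ may have a density on a connected analytic manifold with Zariski closure $V_j$.

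A *degree-$q$ backbone* is a feature map whose coordinates span the polynomials of degree at most $q$, scaled to have norm at most one on the supports. A sufficiently wide hidden layer with Gaussian weights and biases and activation $t^q$ is almost surely such a map, after scaling.

**Theorem 3 (Intersecting Algebraic Manifolds).** *Draw samples $\zeta\in\mathbb R^D$ independently from $\sum_j\pi_j\mu_j$, with all $\pi_j>0$. Consider either of these cases:*

*a) $\pi$ lies outside a certain null set;*

*b) $\pi$ is arbitrary, and each sample is kept with probability $\frac13\big(2+\cos(\langle w,\zeta\rangle+\theta)\big)$, where $(w,\theta)$ lies outside a certain null set.*

*Then there is $q_0$ such that, for each degree-$q$ backbone with $q\ge q_0$, (A1) and (A2) hold almost surely for all large $N$. Fix such a training set, with $d\ge n$ and (R1) or (R2). Then Theorem 1 applies, and the rule in part d) mislabels a fresh sample with probability tending to zero as $\tau\to0$.*

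### 2.3 Implementation by Gradient Descent

**Algorithm 1.** Choose $W_0$ with $\operatorname{rank}(W_0X)=n$. For $t=0,1,\dots$:

1. Compute $C_t=\arg\min_C\mathcal L(W_t,C)$.
2. Set $W_{t+1}=W_t-\eta\nabla_W\mathcal L(W_t,C_t)$.

**Theorem 4 (Global Convergence).** *Assume the hypotheses of Theorem 1. In (R2), assume also that $\nu_2>0$ and that $r_0$ is convex and semialgebraic. There is $\eta_0>0$, independent of $W_0$, such that Algorithm 1 converges for $0<\eta\le\eta_0$. Its limit satisfies a)–d).*

**Remark 3 (Noise).** Fix $X$ and $\tau$ as in Theorem 1. For every $X'$ close enough to $X$, and $d\ge\operatorname{rank}X'$, all local minimizers for $X'$ satisfy $\|G-G^*\|_F\le2\varepsilon$. If $\nu_1>0$, they still satisfy $C=C^*$.

## 3 Examples

**Intersecting subspaces.** Take $k$ subspaces of dimension $h$ that share a subspace of dimension $s$, with $0<s<h$, and are independent modulo it. Then $e_j=h-s$. Condition (A2) says that consecutive cluster sizes, in sorted order, differ by a factor greater than $h/(h-s)$. The remaining principal angles may be arbitrarily small. They affect only how small $\tau$ must be.

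**Two circles.** For two distinct circles in the plane and $q\ge2$, we have $h_j=2q+1$, $n=4q-2$ and $e_j=2q-3$. With $q=4$, $N_1=54$ and $N_2=27$, the intervals are $[5/54,9/54]$ and $[10/54,18/54]$. So 81 generic points satisfy (A1) and (A2), whether the circles cross, touch or nearly coincide.

## 4 Related Work

**Deep subspace clustering.** Haeffele et al. (2021) and Meng et al. (2025) mainly analyze free representations. Mrabah et al. (2026) prove subspace preservation when the latent features already lie on independent subspaces. Li et al. (2022) and Ding et al. (2023) learn UoS representations without labels and support their methods empirically.

**Representation learning with a UoS structure.** Wang et al. (2024; 2026) analyze the landscape of maximal coding rate reduction with known labels and free features. Benedetto & Fickus (2003) showed that critical points of the frame potential split into orthogonal tight frames. Casazza et al. (2012) relate small gradients to approximate splittings, and Mixon et al. (2021) study the gradient flow. Our Lemma 5 follows this idea. We must also control the self-expressive term and show that the splitting is the true one.

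**Scaling and subspace recovery.** It is known that whitening combined with normalization detects subspaces with many points per dimension (Barthe, 1998; Hardt & Moitra, 2013; Zhang, 2016; Lerman & Zhang, 2026). This is the origin of (A2). Arias-Castro & Wang (2017) apply the Hardt–Moitra method to clustering, and Hirai & Sakabe (2024) obtain block-diagonal limits for unscalable operator scaling problems. These works use combinatorial search or geodesically convex potentials, whereas we study all local minimizers of the training loss (1) in the weights.

**Intersecting manifolds.** Polynomial lifting goes back to Vidal et al. (2005) and Chen et al. (2009). Arias-Castro et al. (2017) resolve transversal intersections by local PCA. These methods do not train a representation jointly with $C$.

## 5 Conclusion

For a wide normalized linear head with small weight decay and a bounded self-expressive weight, the coherence condition of PRO-DSC follows from local optimality, provided the data satisfy (A1) and (A2). The resulting blocks are the true clusters. For strongly convex semialgebraic regularizers, gradient descent finds them from every full-rank start.

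## Appendix A Proofs of Main Results

### A.1 Preliminaries

Unmarked norms are Euclidean or Frobenius. The letter $K$ denotes polynomially bounded constants as in Theorem 1, which may grow from line to line. Put $y_i=Wx_i$, $u_i=\sqrt{1+\|y_i\|^2}$ and $U=\operatorname{Diag}(u_i)$, so that $Z=WXU^{-1}$. Fix

$$c=\frac{\alpha^2}{2(1+\alpha(N+1))^2},\qquad \lambda_0=\frac c{2\alpha^2},\qquad g=\frac{\lambda_0^2}{4N^3},\qquad \delta=\frac{cg}{14N^2}.$$

We use three elementary facts.

1. By (A1), any $h_j$ points of $\mathcal X_j$ span $S_j$.
2. A vector of norm at most one in the span of independent data points has a coordinate vector of norm at most $\kappa$. Each nonzero coordinate of $x_i$ in a basis $B$ has absolute value at least $1/\kappa$. Indeed, the coordinate at $l$ has absolute value equal to the ratio of the distances of $x_i$ and $x_l$ to $\operatorname{span}X_{B\setminus l}$, and exchanging $l$ for $i$ gives a basis.
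3. For $A\subseteq[N]$, let $\operatorname{off}_AY$ keep the entries of $Y$ with exactly one index in $A$. If $\varphi$ is smooth and $c_1\le|\varphi'|\le c_2$ on $[0,N]$, then

$$c_1\|\operatorname{off}_AG\|\le\|\operatorname{off}_A\varphi(G)\|\le c_2\|\operatorname{off}_AG\|. \tag{2}$$

To see (2), write $2\operatorname{off}_AY=Y-JYJ$ with $J$ a diagonal sign matrix. Then use $\|\varphi(G)-\varphi(G')\|^2=\sum(\varphi(\lambda)-\varphi(\lambda'))^2\langle v,v'\rangle^2$, summed over orthonormal eigenpairs of $G$ and $G'=JGJ$.

**Lemma 1.** *Let $C$ minimize $\mathcal L(W,\cdot)$, and set $H=\alpha(I+\alpha G)^{-1}-\gamma M$. Then $H=a(G)-E$, where:*

* *$2c\le a\le\alpha$ and $-\alpha^2\le a'\le-c$ on $[0,N+1]$;*
* *$\|E\|\le\delta$, and $\|\operatorname{off}_AE\|\le\delta\|\operatorname{off}_AG\|$ for every $A$.*

*Also $\|\operatorname{off}_AC\|\le K\|\operatorname{off}_AG\|$. If $\nu_1>0$ and $\|\operatorname{off}_AG\|<1/K$, then $\operatorname{off}_AC=0$.*

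*Proof.* In (R1), $C=\gamma G(\beta I+\gamma G)^{-1}$, and (2) gives the bound on $C$. Take $E=0$ and

$$a(\lambda)=\frac\alpha{1+\alpha\lambda}-\frac{\gamma\beta^2}{(\beta+\gamma\lambda)^2},\qquad -a'(\lambda)=\frac{\alpha^2}{(1+\alpha\lambda)^2}-\frac{2\gamma^2\beta^2}{(\beta+\gamma\lambda)^3}.$$

The ratio of the last term of $-a'$ to the first is at most $2\beta\max\{1,\gamma/(\alpha\beta)\}^2\le\frac12$ for all $\lambda\ge0$. This gives the bounds on $a'$. Integrating from $\lambda$ to $\infty$ gives $a(\lambda)\ge\alpha/(2+2\alpha\lambda)\ge2c$ for $\lambda\le N+1$.

In (R2), take $a(\lambda)=\alpha/(1+\alpha\lambda)$ and $E=\gamma M$. Put

$$\nu=\max\{\nu_1,\nu_2\},\qquad b=\sqrt N+N/\nu+\sqrt{N/\nu}.$$

Comparison with $C=0$ gives $\|C\|\le b-\sqrt N$. Write $C=C^\circ+O$ with $O=\operatorname{off}_AC$. Then

$$\tfrac12\|Z(I-C)\|^2=\tfrac12\|Z(I-C^\circ)\|^2-\langle O,(\operatorname{off}_AG)(I-C^\circ)\rangle+\tfrac12\|ZO\|^2 .$$

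Comparing $C$ with $C^\circ$, as in Lu et al. (2018), gives

$$\nu_1\|O\|_1+\tfrac{\nu_2}2\|O\|^2\le b\,\|O\|\,\|\operatorname{off}_AG\|.$$

If $\nu_1>0$, then $O=0$ whenever $\|\operatorname{off}_AG\|<\nu_1/b$. Since $\|O\|\le b$, we obtain $\|O\|\le(2b^2/\nu)\|\operatorname{off}_AG\|$ in all cases. Finally, $\|M\|\le b^2$ and $\|\operatorname{off}_AM\|\le2b\|O\|$. The lemma therefore holds with

$$\gamma_0:=\frac{\delta}{b^2+4b^3/\nu}.\qquad\square$$

For fixed $C$, a variation $\dot W$ gives

$$\dot z_i=\frac{(I-z_iz_i^\top)\dot Wx_i}{u_i},\qquad \dot{\mathcal L}=-\tfrac12\langle H,\dot G\rangle+\tau\langle W,\dot W\rangle. \tag{3}$$

The loss depends on $W$ only through $W^\top W$. Its gradient in that variable is $Q/2$, where

$$Q=\tau I+XU^{-1}(\Lambda-H)U^{-1}X^\top,\qquad \Lambda=\operatorname{Diag}\big((GH)_{ii}\big).$$

Hence $\nabla_W\mathcal L=WQ$. Call $(W,C)$ **stable** if $C$ minimizes $\mathcal L(W,\cdot)$, $WQ=0$ and $Q\succeq0$.

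The matrix $Q$ preserves $\operatorname{range}X$ and equals $\tau I$ on its orthogonal complement. A stationary $W$ vanishes on that complement, so we may take $p=n$ when studying stationary points.

**Lemma 2.** *Every local minimizer is stable.*

*Proof.* We use the rank-deficiency argument of Journée et al. (2010). Stationarity gives $WQ=0$. If $\operatorname{rank}W=n$, then $Q=0$. Otherwise, since $d\ge n$, there is a unit vector $f\perp\operatorname{range}W$. Replacing $W$ by $W+tfv^\top$ adds $t^2vv^\top$ to $W^\top W$. Local minimality gives $v^\top Qv\ge0$ for all $v$. $\square$

### A.2 Proof of Theorem 1

We prove the theorem for every stable point. Set $\omega=\tau(1+\|W\|^2)$, so that $\tau u_i^2\le\omega$ for all $i$.

**Lemma 3.** *If $\tau\le1$, then $\omega\le K\tau^{1/(3k+1)}$.*

*Proof.* Taking $\dot W=W$ in (3) gives $\tau\|W\|^2\le K$. Let $\sigma_j$ be the operator norm of $W$ on $S_j$, and let $\sigma=\max_j\sigma_j$. Then $\sigma\le\|W\|\le K\sigma$, so we may assume $\sigma>1$. With $\Gamma=\sigma^{1/k}$, we claim that

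$$\tau\|W\|^2\le K\Gamma^{-2/3}. \tag{4}$$

By the first bound, it suffices to prove this when $\Gamma$ exceeds any prescribed polynomial constant.

Sort the $k+1$ numbers $1$ and $\max\{1,\sigma_j\}$. Two consecutive ones have ratio at least $\Gamma$. So there is $s\ge1$ such that each cluster is *low*, with $\sigma_j\le s$, or *high*, with $\sigma_j\ge\Gamma s$. At least one cluster is high.

The set $A=\{i:\|y_i\|<\Gamma s/(\kappa\sqrt n)\}$ contains the low clusters. No point of a high cluster that lies in $A$ is spanned by the other points of $A$. Otherwise (A1) would give $S_j\subseteq\operatorname{span}X_A$, and hence $\sigma_j<\Gamma s$.

We can therefore choose a basis $B$ that contains a maximal independent subset of the low clusters and all high-cluster points of $A$. For $l\in B$, define $Tx_l=x_l$ if $\|y_l\|\le\Gamma^{1/3}s$, and $Tx_l=0$ otherwise. Then

$$\|WT\|\le K\Gamma^{1/3}s\le\tfrac12\|W\|.$$

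Take $\dot W=W-WT$. There are three cases.

* If $i$ is in a low cluster, then $\dot z_i=0$.
* If $i\in A$ is in a high cluster, then either $\dot z_i=0$, or $\dot z_i=z_i/u_i^2$ with $u_i>\Gamma^{1/3}$.
* If $i\notin A$, then $\|\dot z_i\|\le u_i^{-2}+\|WT\|/u_i\le K\Gamma^{-2/3}$.

Since $\langle W,\dot W\rangle\ge\frac12\|W\|^2$, equation (3) proves (4). Thus $\|W\|^{2+2/(3k)}\le K/\tau$, which gives the lemma. $\square$

From now on, $\omega$ is smaller than the finitely many inverse polynomials required below. The hypothesis of Theorem 1 ensures this once its $K$ is large enough. Let $\Pi$ be the orthogonal projector onto the $n$-dimensional space $\mathcal V=\operatorname{range}(U^{-1}X^\top)$.

**Lemma 4.** *The matrix $G$ has rank $n$, and its nonzero eigenvalues are at least $\lambda_0$. Moreover, $\|z_i\|\ge1/K$ for all $i$, and*

$$\|\Pi(\Lambda-H)\Pi\|\le K\omega. \tag{5}$$

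*Proof.* For $\xi=U^{-1}X^\top v$ we have $\tau\|v\|^2\le\kappa^2\omega\|\xi\|^2$. So $Q\succeq0$ gives

$$\xi^\top H\xi\le\xi^\top\Lambda\xi+\kappa^2\omega\|\xi\|^2\qquad(\xi\in\mathcal V).$$

Using $a(\lambda)\le a(0)-c\lambda$, $G_{ii}\le1$ and $a(0)\ge2c$, we get

$$\Lambda_{ii}\le a(0)G_{ii}-cG_{ii}^2+N\delta\le a(0)-c+N\delta .$$

The space $\mathcal V$ contains the range of $G$. Each eigenvalue $\lambda$ of $G$ on $\mathcal V$ therefore satisfies

$$a(\lambda)\le a(0)-c+(N+1)\delta+\kappa^2\omega\le a(0)-c/2 .$$

Hence $\lambda\ge\lambda_0$. In particular $W$ has rank $n$, so $Q=0$, and (5) follows.

Finally, take $v=x_i/\|x_i\|$. Then $\Pi_{ii}\ge\xi_i^2/\|\xi\|^2\ge1/(\kappa^2Nu_i^2)$. Also $\Pi_{ii}\le\|y_i\|^2/(\lambda_0u_i^2)$. Thus $\|y_i\|\ge1/K$, and so $\|z_i\|\ge1/K$. $\square$

Restrict the output space to $\operatorname{range}Z$. Then $\Sigma=ZZ^\top$ is invertible, and $\Pi_{ii}=z_i^\top\Sigma^{-1}z_i$. A principal submatrix of $\Pi$ has trace at most its rank. Applying this to $\mathcal X_j$ and its complement gives

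$$e_j\le\sum_{i\in\mathcal X_j}\Pi_{ii}\le h_j. \tag{6}$$

**Lemma 5.** *Suppose that $0\le t\le N$ and $\Sigma$ has no eigenvalue in $(t,t+g)$. Let $P$ be its spectral projector for the eigenvalues at most $t$, and put $p_i=\|Pz_i\|^2$. Then*

$$\rho^2:=\sum_ip_i(1-p_i)\le\frac{2\tau}{cg}\|PW\|^2 .$$

*Proof.* Take $\dot W=PW$. With $P^\perp=I-P$, we have

$$\dot z_i=(1-p_i)Pz_i-p_iP^\perp z_i,\qquad \|P^\perp z_i\|^2\le1-p_i .$$

Since $a$ is positive and decreasing,

$$\tfrac12\langle a(G),\dot G\rangle=\sum_i\langle a(\Sigma)z_i,\dot z_i\rangle\ge\big(a(t)-a(t+g)\big)\rho^2\ge cg\rho^2 .$$

Let $A=\{i:p_i>\frac12\}$. For $i\in A$ we have $\|P^\perp z_i\|^2\le1-p_i\le2\rho^2$. For $i\notin A$ we have $p_i\le2\rho^2$. Also $\|\dot z_i\|\le\rho$ for all $i$.

It follows that $|G_{il}|\le3\rho$ and $|\dot G_{il}|\le2\rho$ when $A$ separates $i$ from $l$. When it does not, each term of

$$\langle\dot z_i,z_l\rangle=(1-p_i)\langle Pz_i,Pz_l\rangle-p_i\langle P^\perp z_i,P^\perp z_l\rangle$$

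has absolute value at most $2\rho^2$, so $|\dot G_{il}|\le8\rho^2$. Lemma 1 now gives

$$|\langle E,\dot G\rangle|\le\delta(3N\rho)(2N\rho)+8N\delta\rho^2\le cg\rho^2 .$$

By (3), $\tau\|PW\|^2=\frac12\langle a(G)-E,\dot G\rangle\ge\frac12cg\rho^2$. $\square$

The next lemma does not use stationarity. When $Z$ has rank $n$, it has the same bases as $X$. For a basis $B$, write $z_i=\sum_{l\in B}f_{li}z_l$. Call $B$ *tame* if all $|f_{li}|\le3\sqrt N$. A basis maximizing $|\det Z_B|$ is tame, since Cramer's rule gives $|f_{li}|\le1$.

**Lemma 6.** *Assume (A1). Suppose that $G$ has rank $n$, its nonzero eigenvalues are at least $\lambda_0$, and all $\|z_i\|\ge\frac12$. Let $B$ be tame.*

*i) We have $\sigma_{\min}(Z_B)\ge1/K$. If $A$ separates $l\in B$ from $i$, then $|f_{li}|\le K\|\operatorname{off}_AG\|$.*

*ii) All $x_i$ with $i\in\mathcal X_j\setminus B$ have the same support $B_j$ in the basis $B$, and $S_j\subseteq\operatorname{span}X_{B_j}$. If $l_j$ maximizes $u_l$ over $B_j$, then $|f_{l_ji}|\ge1/K$ for all these $i$.*

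*iii) If $A$ separates two points $i,i'$ of one cluster with $\Pi_{ii},\Pi_{i'i'}\le\frac34$, then $\|\operatorname{off}_AG\|\ge1/K$.*

*Proof.* i) The first claim follows from $Z=Z_BF$, where $F=(f_{li})$. For the second, write $z_i=v+v'$, where $v$ collects the basis terms on the side opposite to $i$. Let $\bar f$ be their coefficient vector. Then

$$\sigma_{\min}(Z_B)^2\|\bar f\|^2\le\|v\|^2=\langle v,z_i-v'\rangle\le K\|\bar f\|\,\|\operatorname{off}_AG\|.$$

ii) By (A1), the span of the support of any such $x_i$ contains $S_j$. So these supports contain one another. If $x_i=\sum_l\xi_{li}x_l$, then $f_{li}=\xi_{li}u_l/u_i$. Hence

$$|f_{l_ji}|\ge\kappa^{-2}\max_l|f_{li}|\ge1/(2n\kappa^2).$$

iii) Suppose that $\|\operatorname{off}_AG\|$ is below a sufficiently small inverse polynomial. By i) and ii), for every tame basis $B$ the set $\mathcal X_j\setminus B$ lies on one side of the cut.

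Take $B$ of maximal volume, and let $l\in B\cap\mathcal X_j$ have $\Pi_{ll}\le\frac34$. Row $l$ of $F$ lies in $\mathcal V$, so $\Pi_{ll}\ge1/\sum_if_{li}^2$. Thus some $i\notin B$ has $|f_{li}|\ge1/(2\sqrt N)$.

Exchanging $l$ for $i$ gives a basis $B'$ with coefficients at most $1+2\sqrt N$, so $B'$ is tame. Since $|\mathcal X_j\setminus B|\ge2$, the set $\mathcal X_j\setminus B'$ contains both $l$ and a point of $\mathcal X_j\setminus B$. So $l$ is on the same side as $\mathcal X_j\setminus B$. $\square$

**Proof of Theorem 1.**

*Step 1: the spectrum partitions the points.* Lemma 5 with $P=I$, together with $\|z_i\|\ge1/K$, gives $\|z_i\|^2\ge1-K\omega$.

Cut the spectrum of $\Sigma$ at every gap of length at least $g$, and call the pieces *bands*. Each band has width at most $Ng$. By Lemma 5, the squared mass of $z_i$ below any cut is within $K\omega$ of $0$ or $1$. So each $z_i$ has all but $K\omega$ of its squared mass in one band.

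This partitions the points into *groups*, one for each band. No group is empty, since the eigenvalues of its band would then be at most $NK\omega<\lambda_0$. Points in different groups have $|G_{il}|\le K\sqrt\omega$. If $\lambda$ belongs to the band of $i$, then

$$|\Pi_{ii}-1/\lambda|\le Ng/\lambda_0^2+K\omega\le\frac1{3N^2}. \tag{7}$$

*Step 2: no point is isolated.* Suppose that $\Pi_{ll}>\frac34$. Apply Lemma 5 to the projector $P$ onto the band of $l$ and all lower bands. By (7) and $N\ge3$, every $i$ with $p_i>\frac12$ has $\Pi_{ii}>\frac23$. By (6), cluster $j$ has fewer than $3h_j/2$ such points.

Its remaining points therefore span $S_j$. Consequently there is a basis $B$ with $p_i\le\frac12$ for all $i\in B$. Then

$$\tau\|PW\|^2\le\tau\kappa^2\sum_{i\in B}u_i^2p_i\le2\kappa^2\omega\rho^2\le\frac{4\kappa^2\omega}{cg}\,\tau\|PW\|^2 .$$

For small $\omega$ this forces $PW=0$, contradicting $p_l>\frac12$. Hence all $\Pi_{ii}\le\frac34$.

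By Lemma 6 iii), we now have

$$\|\operatorname{off}_AG\|\ge1/K\quad\text{whenever }A\text{ splits a cluster.} \tag{8}$$

In particular, each cluster lies in one group. Each group contains a cluster, so (6) and (7) give $1/\lambda\le\frac13+\frac1{3N^2}<\frac12$ for every eigenvalue of $\Sigma$. With Lemma 3, this proves a).

*Step 3: different clusters are nearly orthogonal.* Fix $j$ and let $A=\mathcal X_j$. By (6), the mean of $\Pi_{ii}$ over $\mathcal X_j$ lies in $I_j$.

Suppose first that $I_j$ is disjoint from all other intervals. Its distance to each $I_l$ is then at least $1/(N_jN_l)\ge1/N^2$. By (7), no other cluster shares its group. Thus $\|\operatorname{off}_AG\|\le K\sqrt\omega$.

Otherwise $e_j=h_j$. Then $S_j$ is independent of the sum of the other subspaces, so $\operatorname{off}_A\Pi=0$. Note that $\Pi a(G)\Pi=a(G)-a(0)(I-\Pi)$. Taking off-block parts in (5), and using (2) and Lemma 1, gives

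$$c\|\operatorname{off}_AG\|\le\|\operatorname{off}_Aa(G)\|\le\delta\|\operatorname{off}_AG\|+K\omega .$$

Since $\delta\le c/2$, we get $\|\operatorname{off}_AG\|\le K\omega$.

Summing over $j$ and applying Lemma 3 gives $\|G-G^*\|\le K\tau^{1/(6k+2)}$. The rest of b) follows from Lemma 1 and $\|M\|\le K$.

For c), apply (8) to each nonempty proper subset of a cluster. Some entry crossing that cut has absolute value at least $1/K$. By b), that entry stays inside the cluster. In (R1), inequality (2) transfers both bounds to $C=\gamma G(\beta I+\gamma G)^{-1}$.

*Step 4: unseen points.* Take a tame basis $B$. The hyperplane spanned by $B\setminus l_j$ does not contain $S_j$. So the coordinate of $x$ at $l_j$ has absolute value at least $1/\kappa$. Lemma 6 i) gives $\|Wx\|\ge u_{l_j}/K$.

Since $S_j\subseteq\operatorname{span}X_{B_j}$, all $i\in\mathcal X_j$ have $u_i\le Ku_{l_j}$. Expanding $x$ in $h_j$ points of $\mathcal X_j$ therefore gives

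$$|\langle z(x),z_m\rangle|\le K\|G-G^*\|\qquad(m\notin\mathcal X_j).$$

On the other hand, $\sum_m\langle z(x),z_m\rangle^2\ge2\|z(x)\|^2\ge1/K$. So the largest term belongs to $\mathcal X_j$. Enlarging $K$ a final time completes the proof. $\square$

### A.3 Proof of Theorem 2

We have $n=h_1+e_2=e_1+h_2$, and the hypothesis says that $e_1<N_1n/N<h_1$. By (A1), any $h_1$ points of $\mathcal X_1$ and any $e_2$ points of $\mathcal X_2$ form a basis, and likewise with the clusters exchanged. Averaging over these bases shows that $(n/N)\mathbf 1$ is a convex combination of basis indicator vectors.

We follow Barthe (1998). By the Cauchy–Binet formula, the function

$$t\mapsto\log\det\Big(\sum_ie^{t_i}x_ix_i^\top\Big)-\frac nN\sum_it_i$$

is bounded below. Its gradient therefore tends to zero along some sequence. Put $W=(\sum_ie^{t_i}x_ix_i^\top)^{-1/2}$ and $\ell_i=e^{t_i}\|Wx_i\|^2$. Along this sequence $\ell_i\to n/N$, and the unit vectors $\hat z_i=Wx_i/\|Wx_i\|$ satisfy $\sum_i\ell_i\hat z_i\hat z_i^\top=I$. Scaling $W$ up makes $\Sigma$ arbitrarily close to $(N/n)I$.

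After minimizing over $C$, the loss without weight decay is $\sum_{l=1}^n\psi(\lambda_l)$. Here the $\lambda_l$ are the $n$ largest eigenvalues of $G$, and $\psi'=-a/2$. The function $\psi$ is strictly decreasing and strictly convex, and $\sum_l\lambda_l\le N$. As $\tau\to0$, global minimizers therefore satisfy $\lambda_l\to N/n$, $\|z_i\|\to1$ and $\Pi_{ii}\to n/N$.

Suppose that $G-G^*\to0$ along a sequence of them. Pass to a subsequence with a fixed tame basis $B$ and a convergent $F$. By Lemma 6 i), the limit of $F$ is block diagonal. Since $\Pi=F^\top(FF^\top)^{-1}F$, it follows that $|B\cap\mathcal X_1|=N_1n/N$. Hence $|B\cap\mathcal X_j|<h_j$ for both $j$.

So $B_1$ contains some $l\in\mathcal X_2$. For $i\in\mathcal X_1\setminus B$, the point $x_l$ is spanned by $(B_1\setminus l)\cup\{i\}$. By (A1), the span of $B_1$ then contains $S_2$ as well as $S_1$. Thus $B_1=B$, and likewise $B_2=B$.

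We may now take $l_1=l_2$ in Lemma 6 ii). This index lies outside one of the two clusters, so its coefficients for that cluster tend to zero by i). This contradicts ii). $\square$

### A.4 Proof of Theorem 3

Let $S_j$ be the span of the features of $V_j$. Its dual is the space of polynomials of degree at most $q$, restricted to $V_j$. So $h_j(q)$ is the affine Hilbert function of $V_j$. It agrees with a nonzero polynomial for large $q$, say $h_j(q)\sim c_jq^{m_j}$.

A proper subspace of $S_j$ has probability zero, by the assumption on $\mu_j$. Conditioning on the labels and on all samples but one proves the general position part of (A1).

The same assumption shows that a product of polynomials vanishes on $V_j$ only if one factor does. For each $l\ne j$, choose a polynomial that vanishes on $V_l$ but not on $V_j$. Let $q_j$ be the degree of their product. Multiplication by this product is injective on polynomials restricted to $V_j$, and its values vanish on every other $V_l$. Hence

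$$h_j(q-q_j)\le e_j(q)\le h_j(q).$$

Both endpoints of $[e_j(q)/\pi_j,\ h_j(q)/\pi_j]$ are therefore asymptotic to $(c_j/\pi_j)q^{m_j}$. If the numbers $c_j/\pi_j$ are distinct, these intervals are disjoint for all large $q$. This holds for almost every $\pi$. The strong law of large numbers then gives (A2) and $N_j\ge3h_j$ for all large $N$.

In case b), thinning preserves null sets. It makes the new proportions proportional to

$$\pi_j\big(2+\operatorname{Re}[e^{\mathrm i\theta}\hat\mu_j(w)]\big),$$

where $\hat\mu_j$ is the characteristic function. A tie between $j$ and $l$ is an analytic equation in $(w,\theta)$. If it held identically, averaging over $\theta$ would give $\pi_j/c_j=\pi_l/c_l$, and then $\hat\mu_j=\hat\mu_l$. This is impossible, since $\mu_j(V_l)=0$. So ties occur only on a null set.

Finally, a fixed training set spans finitely many hyperplanes, and those not containing $S_j$ have probability zero under $\mu_j$. Letting $\kappa\to\infty$ slowly as $\tau\to0$ in Theorem 1 d) proves the last claim. $\square$

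### A.5 Proofs of Theorem 4 and Remark 3

**Proof of Theorem 4.** By strong convexity, the optimal $C$ is unique. Since it is bounded, it is also a Lipschitz function of $G$. The map $y\mapsto y/\sqrt{1+\|y\|^2}$ has bounded first and second derivatives. So $\min_C\mathcal L(W,C)$ is differentiable, with a globally Lipschitz gradient $WQ$. This function is coercive, and it is definable in the o-minimal structure $\mathbb R_{\exp}$.

We use the following consequence of Attouch et al. (2013). If a function is definable in an o-minimal structure, is bounded below and has an $L$-Lipschitz gradient, then every bounded gradient descent sequence with constant step $\eta<1/L$ converges to a critical point. Our sequence is bounded by descent and coercivity. So $W_t$, $C_t$ and $Q_t$ converge, and $W_\infty Q_\infty=0$.

It remains to show $Q_\infty\succeq0$. We work on $\operatorname{range}X$. The matrices $Q$ are uniformly bounded, so we may take $\eta\|Q\|_{\rm op}\le\frac12$. Since $W_{t+1}=W_t(I-\eta Q_t)$, the rows of every $W_t$ span this space.

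Suppose that $Q_\infty$ has a negative eigenvalue. Write $v=v_++v_-$, where $v_+$ is the projection onto its negative eigenspaces. For some $\chi>0$, the map $I-\eta Q_\infty$ expands $v_+$ by a factor of at least $1+\chi$, and it does not expand $v_-$.

For large $t$ we have $\eta\|Q_t-Q_\infty\|_{\rm op}\le\chi/8$. The map $I-\eta Q_t$ then preserves the cone $\|v_+\|\ge\|v_-\|$, and on that cone it multiplies $\|v_+\|$ by at least $1+\chi/2$. Some nonzero combination of the rows of $W_t$ lies in the cone. That combination grows without bound, contradicting convergence.

The limit is therefore stable, and Section A.2 applies. $\square$

**Proof of Remark 3.** For any data, stable points satisfy $\tau\|W\|^2\le K$ and $\|C\|\le K$, with constants that do not depend on the data. By lower semicontinuity of $r$, a limit of stable points for data $X'\to X$ is stable for $X$. Compactness gives $\|G-G^*\|\le2\varepsilon$ for $X'$ close to $X$. Lemma 1 holds for any data, so it gives $C=C^*$ when $\nu_1>0$. $\square$

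## Appendix B Limitations and Failure Cases

**Limitations.** We train only a linear head of width at least $n$, on the full data set. We do not cover mini-batches, a trainable backbone, or the Sinkhorn parameterization of $C$ used by Meng et al. The bound $\gamma_0$ in (R2) is far smaller than the range in (R1). The condition number $\kappa$ can be exponential in $n$, so the required $\tau$ can be very small. We prove no iteration bound and no explicit noise level. Theorem 3 concerns algebraic manifolds, and its proof does not extend to all smooth ones.

**Failure cases.** By Theorem 2, in (R1) two intersecting subspaces with equal dimensions and equal sample sizes do not become orthogonal as $\tau\to0$, even at the global optimum. Theorem 3 b) removes this obstruction at the cost of thinning the data and raising the degree of the features.
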